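# Resilience of Generalized Integrators with Lagging Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a loss of control authority over some of its actuators, a system can stay at its target only if the remaining actuators cancel the undesirable inputs. For instantaneous actuators this requirement is an inclusion of polytopes. For lagging actuators it is a differential game. We study this game for generalized integrators with $N$ actuators having symmetric ranges and arbitrary first-order lags, of which any number may be lost. The controller reads the outputs of the lost actuators in real time. The main result is that an explicit frequency-domain index determines the strength required of the remaining actuators, up to a factor $O(\log^2N)$. This factor is independent of the lags, the dimension and the order of the integrator. The lower bound holds even for controllers that know the future, while the upper bound is achieved causally. We also show that testing one frequency at a time can be wrong by a factor of order $\sqrt N$, and that knowing the future can be worth a factor of order $\log N/\log\log N$. Bounds on quantitative resilience follow.

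***Index terms—*** quantitative resilience, actuator dynamics, differential games, martingales

## 1 Introduction

A damaged or hijacked actuator may keep its full strength while ignoring its controller. A system is resilient to such a *loss of control authority* if it can still complete its mission. Its *quantitative resilience* compares the times needed before and after the malfunction.

Bouvier, Xu and Ornik [1] computed this quantity for generalized integrators losing one instantaneous actuator. They then simulated propellers with a first-order lag and observed that their theory does not cover them. They also left open the loss of several actuators. Finally, their reach time lets the controller act as if it knew the undesirable input in advance, because the causal problem leads to an Isaacs equation.

General linear systems were later treated in [2] through Hájek's duality theorem [3]. That approach does not handle lags. Once the actuator outputs are added to the state, the lost commands act on coordinates that no other command affects, and the Minkowski difference used in [2] is empty. Actuation delays are studied in [4], and the energy cost of a malfunction in [5].

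Outside resilience theory, dynamic control allocation [6] shares a demand among actuators according to frequency. Viability methods [7] treat peak constraints through set iterations. The general comparison between peak and RMS gains [8] loses a factor proportional to the order of the system. We know of no earlier frequency-domain criterion for our problem whose loss is polylogarithmic and uniform in the lags.

This paper makes three contributions, all for symmetric command ranges and first-order lags. Let $\kappa$ be the factor by which the remaining actuators must be scaled to cancel the lost ones causally.

First, we define an index $\eta$ from sums of sinusoids and prove that
$$\eta\le\kappa\le K\eta\log^2N$$
for an absolute constant $K$. The lower bound also holds for controllers that know the future.

Second, we deduce conditions for reaching and holding every target, together with bounds on quantitative resilience. These bounds coincide when no remaining actuator is slower than a lost one.

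Third, we show that several simultaneous frequencies are needed in the index, and that $\log^2N$ cannot be replaced by $o(\log N/\log\log N)$.

The proofs use several known tools. These are the martingale inequalities of Davis [9] and Garsia [10], the minimax passage from martingales to online strategies as in [11], and the Rademacher–Menshov dyadic splitting. Our last example adapts the load-balancing adversary of [12].

Section 2 states the problem and Section 3 introduces the index. Sections 4, 5 and 6 treat similar, separated and arbitrary lags. Section 7 returns to quantitative resilience, and Section 8 contains the examples.

*Notation:* The letter $K$ denotes a positive absolute constant that may change between occurrences. The filter $P_\ell$ maps a signal $a$ to the solution of $\ell\dot y+y=a$ with $y(0)=0$, and $P_0$ is the identity. Statements about derivatives hold almost everywhere. For a sequence $(\xi_j)$ we write $\xi_{>j}$ and $\xi_{\ge j}$ for its tails.

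## 2 Preliminaries and Problem Statement

Consider in $\mathbb R^n$ the system
$$x^{(k)}=Bv+Cw,\qquad \tau_i\dot v_i+v_i=u_i,\qquad \theta_s\dot w_s+w_s=a_s,\tag{1}$$
with zero initial conditions and $\operatorname{rank}[B\ C]=n$. The $m$ remaining actuators have columns $b_i$ and lags $\tau_i>0$. The $p$ lost actuators have columns $c_s$ and lags $\theta_s>0$. We assume $m,p\ge1$ and set $N=m+p$. The commands $u_i$ and $a_s$ are measurable with values in $[-1,1]$.

Let $V$ and $W$ be the sets of possible signals $v$ and $w$ on $[0,\infty)$. Both are convex and symmetric. Every $w\in W$ satisfies
$$|w_s|\le1,\qquad \theta_s|\dot w_s|\le2,\qquad |w_s+\ell\dot w_s|\le1\quad\text{for }0\le\ell\le\theta_s,\tag{2}$$
and likewise for $V$. By the last inequality, slowing down a signal keeps it admissible.

A map $w\mapsto v$ is *causal* if, for every $t$, the restriction of $v$ to $[0,t]$ depends only on that of $w$. Unlike [1], we require causality, and we require the system to stay at its target.

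**Definition 1.** The *nominal time* $T_N^*(d)$ is the infimum of the $T$ for which some $(v,w)\in V\times W$ gives $x\equiv d$ on $[T,\infty)$. The *malfunctioning time* $T_M^*(d)$ is the infimum of the $T$ for which some causal map $W\to V$ achieves this for every $w$. The system is *resilient* if $T_M^*(d)<\infty$ for all $d$. Its *quantitative resilience* is $r_{k,q}=\inf_{d\ne0}T_N^*(d)/T_M^*(d)$.

The rank assumption makes $T_N^*$ finite, since any smooth rest-to-rest path can be followed slowly enough.

**Definition 2.** The *cancellation cost* $\kappa$ is the infimum of the $\lambda\ge0$ for which there is a causal map $S:W\to\lambda V$ with $BS(w)=Cw$. The *cost with foresight* $\kappa_F$ is the same infimum without causality.

The controller cancels $w$ by applying $-S(w)$. We will see in Section 7 that the system is resilient if $\kappa<1$ and is not resilient if $\kappa>1$.

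**Problem 1.** Estimate $\kappa$ from the columns and the lags without solving the differential game, and compare it with $\kappa_F$.

**Remark 1.** A rate-limited actuator obeys $|v_i|\le1$ and $\tau_i|\dot v_i|\le1$. Its signal set and that of a lag each lie within twice the other. Replacing some or all lags by rate limits therefore changes $\kappa$ and $\kappa_F$ by a factor of at most $4$.

## 3 A Frequency-Domain Index

**Definition 3.** The *multisine index* $\eta\in[0,\infty]$ is the least constant such that
$$\sum_{s=1}^p\Big(\sum_l\frac{\langle c_s,y_l\rangle^2}{1+\theta_s^2\omega_l^2}\Big)^{1/2}\le\eta\sum_{i=1}^m\Big(\sum_l\frac{\langle b_i,y_l\rangle^2}{1+\tau_i^2\omega_l^2}\Big)^{1/2}\tag{3}$$
for all finite families of vectors $y_l\in\mathbb R^n$ and frequencies $\omega_l\ge0$. Let $\mu(\omega)$ be the least constant when (3) is tested with one vector at the frequency $\omega$, and let $\mu^*=\sup_\omega\mu(\omega)$.

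Thus $\mu(0)\le\mu^*\le\eta$. The number $\mu(0)$ is the least $\lambda$ with $C[-1,1]^p\subseteq\lambda B[-1,1]^m$, which is the cost for instantaneous actuators.

**Proposition 1.** *Suppose that for every $w\in W$ there is $v\in\lambda V$ with $Bv(t)=Cw(t)$ for all large $t$. Then $\eta\le\lambda$. In particular, $\eta\le\kappa_F\le\kappa$.*

*Proof.* Let the complex variables $\gamma_l$ have independent standard Gaussian real and imaginary parts. Put
$$\varphi_\tau(t)=\sum_ly_l\operatorname{Re}\frac{\gamma_le^{\mathrm i\omega_lt}}{1-\mathrm i\tau\omega_l},$$
so that $\varphi_\tau-\tau\dot\varphi_\tau=\varphi_0$. For a bounded Lipschitz signal $f$ and a vector $b$, integration by parts gives
$$\int_0^Tf\,\langle b,\varphi_0\rangle=\int_0^T(f+\tau\dot f)\,\langle b,\varphi_\tau\rangle+O(1).$$
Choose the commands $a_s=\operatorname{sign}\langle c_s,\varphi_{\theta_s}\rangle$ and pair $Bv=Cw$ with $\varphi_0$. We obtain
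$$\lim_{T\to\infty}\frac1T\int_0^T\Big(\sum_s|\langle c_s,\varphi_{\theta_s}\rangle|-\lambda\sum_i|\langle b_i,\varphi_{\tau_i}\rangle|\Big)\le0,$$
where the limit exists by almost periodicity. For each $t$, the variable $\langle b,\varphi_\tau(t)\rangle$ is a centered Gaussian of variance $\sum_l\langle b,y_l\rangle^2/(1+\tau^2\omega_l^2)$. Taking expectations, with dominated convergence, gives (3) with constant $\lambda$. ∎

The converse uses the dual form of (3).

**Lemma 1.** *Let $\eta<\infty$. If $\zeta_l\in\mathbb R^p$ satisfy $\sum_l(1+\theta_s^2\omega_l^2)\zeta_{sl}^2\le R^2$ for all $s$, then there are $z_l\in\mathbb R^m$ with*
$$Bz_l=C\zeta_l\ \text{ for all }l,\qquad\sum_l(1+\tau_i^2\omega_l^2)z_{il}^2\le\eta^2R^2\ \text{ for all }i.$$
*For a single frequency $\omega$, one may replace $\eta$ by $\mu(\omega)$.*

*Proof.* The sum on the left of (3) is the support function of the compact convex set of families $(C\zeta_l)_l$ allowed when $R=1$. The sum on the right is the support function of the corresponding set of families $(Bz_l)_l$. Hence (3) is the required inclusion. ∎

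We always take the solution of least Euclidean norm, which depends measurably on $\zeta$.

## 4 Lost Actuators with Similar Lags

Let $J\le p$ be the number of octaves $[2^h,2^{h+1})$, $h\in\mathbb Z$, that contain some $\theta_s$. One frequency at a time suffices when $J$ is small.

**Proposition 2.**

1. *If $\tau_i\le\theta_s$ for all $i$ and $s$, then $\kappa=\eta=\mu(0)$.*
2. *If all lost actuators have the same lag $\theta$, then $\mu(2/\theta)\le\kappa\le\sqrt5\,\mu(2/\theta)$.*
3. *In general, $\kappa\le\sqrt{17}\,J\mu^*$.*

*Proof.* The lower bounds follow from Proposition 1.

Let $\ell\le\min_s\theta_s$. By (2), $\zeta=w+\ell\dot w$ takes values in $[-1,1]^p$. At each time, Lemma 1 gives $z$ with $Bz=C\zeta$ and
$$|z_i|\sqrt{1+\tau_i^2\omega^2}\le\mu(\omega)\max_s\sqrt{1+\theta_s^2\omega^2}.$$
The signal $v=P_\ell z$ is causal and satisfies $Bv=Cw$. Its command is
$$v_i+\tau_i\dot v_i=\frac{\tau_i}\ell z_i+\Big(1-\frac{\tau_i}\ell\Big)v_i,$$
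which is bounded by $\max\{1,2\tau_i/\ell-1\}\sup|z_i|$.

For (1), take $\ell=\min_s\theta_s$ and $\omega=0$. For (2), take $\ell=\theta$ and $\omega=2/\ell$, and use $\max\{1,2x-1\}\le\sqrt{1+4x^2}$. For (3), treat each occupied octave $[\ell,2\ell)$ separately with $\omega=2/\ell$, and add the solutions. ∎

## 5 Lost Actuators with Separated Lags

The factor $J$ arises because the solutions for different octaves can peak together. We now coordinate them under the following assumptions, which hold throughout this section.

- The index satisfies $\eta\le1$.
- The lost actuators form groups $j=1,\dots,G$. Group $j$ has matrix $C_j$, output $w_j$, command $a_j$ and common lag $\ell_j$.
- For some integer $M\ge5G$, each ratio $\ell_j/\ell_{j-1}$ is an integer at least $M^2$.

A *$j$-window* is an interval $[hM\ell_j,(h+1)M\ell_j)$ with $h\ge0$ an integer. Let $\Xi_j$ be the finite set of command values of group $j$ whose entries are multiples of $1/M$. The commands are *sampled* if each $a_j$ takes values in $\Xi_j$ and, for $j\ge2$, is constant on every $(j-1)$-window.

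**Proposition 3.** *For sampled commands there is a causal map $w\mapsto v$ with $Bv=Cw$ and $v\in K\log(mM)\,V$.*

We first bound the amplitude of a solution. We then show that its rate is rarely large, and finally correct it at the exceptional times.

### 5.1 A Game Across Time Scales

In the following game the groups reveal their commands from the slowest to the fastest. The controller answers each group before seeing the next.

**Lemma 2.** *There are an absolute constant $K_1\ge1$ and odd maps $U_j:\Xi_j\times\dots\times\Xi_G\to\mathbb R^m$ such that $\Phi=\sum_jU_j$ satisfies, for all $\xi$, $i$ and $j$,*
$$B\Phi(\xi)=C\xi,\qquad(1+\tau_i/\ell_j)\,|U_{ij}|\le K_1,\tag{4}$$
$$|\Phi_i|+\sum_j(\tau_iU_{ij}/\ell_j)^2\le K_1\log(2m).\tag{5}$$

*Proof.* First let $\xi$ be random, with a law of full support. Write $E_j$ for conditional expectation given $\xi_{\ge j}$. Set $E_{G+1}=0$ and $D_j=E_j-E_{j+1}$. Davis's inequality [9] states that
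$$\mathbb E|g|\le K_0\,\mathbb E\Big(\sum_l(D_lg)^2\Big)^{1/2}$$
for every function $g$ of $\xi$, with $K_0$ absolute.

Let $f_s$ be the coordinate of $\xi$ belonging to an actuator $s$ of group $j$. For functions $g$ of $\xi_{\ge j}$, the functional $(D_lg)_{l\ge j}\mapsto\mathbb E[f_sg]$ has norm at most $K_0$ on a subspace of $L^1(\ell^2)$. By the Hahn–Banach theorem and the self-adjointness of $D_l$, there are random variables $\zeta_{sl}$ with
$$f_s=\sum_{l\ge j}D_l\zeta_{sl},\qquad\sum_{l\ge j}\zeta_{sl}^2\le K_0^2\quad\text{pointwise}.$$
Set $\zeta_{sl}=0$ for $l<j$. Since $\theta_s\le\ell_l$ for $l\ge j$, Lemma 1 applies at every $\xi$ with $\omega_l=1/\ell_l$. It gives
$$Bz_l=C\zeta_l,\qquad\sum_l(1+\tau_i^2/\ell_l^2)z_{il}^2\le2K_0^2.$$
The maps $U_l=D_lz_l$ depend only on $\xi_{\ge l}$ and satisfy (4) with constant $4K_0$.

To estimate (5), consider any variables $y_l$ with $\sum_ly_l^2\le1$. Put $d_l=D_ly_l$ and $Q=\sum_ld_l^2$. Then $|d_l|\le2$, and $E_{l+1}d_l^2\le E_{l+1}y_l^2$ for $l<G$. Hence
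$$E_j\sum_{l\le j}d_l^2\le5\qquad\text{for every }j.$$
Expanding $Q^q$ over ordered indices and conditioning successively gives the energy inequality $\mathbb EQ^q\le q!\,5^q$, as in [10]. Thus $\mathbb Ee^{Q/10}\le2$. Moreover, $e^{x-x^2}\le1+x$ for $|x|\le1/2$, so
$$\mathbb E\exp\Big(\pm\frac14\sum_ld_l-\frac Q{16}\Big)\le\mathbb E\prod_l(1\pm d_l/4)\le2.$$
Apply these estimates to the sequences $(z_{il})_l$ and $(\tau_iz_{il}/\ell_l)_l$, divided by $\sqrt2K_0$. Since $\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}$, the maximum over $i$ of the left side of (5) has expectation at most $K\log(2m)$.

The strategies satisfying (4) with constant $4K_0$ form a nonempty compact convex set. The maximum just considered is continuous and convex in the strategy. Its least expected value is at most $K\log(2m)$ for every law of full support, hence for every law by continuity. The minimax theorem gives one strategy satisfying (5) for all $\xi$. By convexity, its odd part also satisfies (4) and (5). ∎

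### 5.2 A Causal Controller

Define probability vectors $\pi_j(t)$ on $\Xi_j$ by
$$\ell_j\dot\pi_j=\delta_{a_j(t)}-\pi_j,\qquad\pi_j(0)=\delta_0.\tag{6}$$
The mean of $\pi_j(t)$ is $w_j(t)$. Let $\mathbb E_t$ denote expectation under the product of the $\pi_j(t)$, and set
$$\bar v(t)=\mathbb E_t\Phi(\xi).$$
This signal is causal. It satisfies $\bar v(0)=0$, $B\bar v=Cw$ and $|\bar v_i|\le K_1\log(2m)$.

The derivative of $\bar v$ is $\sum_j\sigma_j$, where
$$\sigma_j(t)=\ell_j^{-1}\,\mathbb E_t\big[\Phi(\xi^{[j]})-\Phi(\xi)\big]$$
and $\xi^{[j]}$ is $\xi$ with $\xi_j$ replaced by $a_j(t)$. Only $U_1,\dots,U_j$ depend on $\xi_j$, so (4) gives
$$B\sigma_j=C_j\dot w_j,\qquad\tau_i|\sigma_{ij}|\le4K_1,\qquad\ell_j|\sigma_{ij}|\le2K_1G.\tag{7}$$

**Lemma 3.** *Let $\Lambda=4K_1\log(60m^2M^3)$. In every $j$-window, the times at which*
$$\max_i\tau_i\Big|\sum_{l\le j}\sigma_{il}(t)\Big|>\Lambda\tag{8}$$
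*occupy a fraction at most $M^{-3}$.*

*Proof.* Fix $i$ and a sign, and put $g_j=\pm\tau_iU_{ij}/(4K_1\ell_j)$. By Lemma 2, $|g_j|\le1/4$ and $8\sum_jg_j^2\le\log(2m)$. Define
$$F_j(t,\xi_{\ge j})=\exp\big(g_j(a_j(t),\xi_{>j})-g_j(\xi_{\ge j})-8g_j(\xi_{\ge j})^2\big)\le2.$$

*One time scale.* Let $\psi(x)=e^{2x}/2$. For $|x|,|y|\le1/4$ we have $0<\psi(x)<1$ and
$$e^{x-y-8y^2}\le\tfrac12e^{2x}+\tfrac12e^{-2y-16y^2}\le1+\psi(x)-\psi(y).$$
The second inequality follows from $e^{-16y^2}\le1-8y^2\le1-(e^{2y}-1)^2$. Together with (6), this gives, for fixed $\xi_{>j}$,
$$\sum_{\xi_j}\pi_j(t,\xi_j)F_j\le1+\ell_j\frac d{dt}\sum_{\xi_j}\pi_j(t,\xi_j)\,\psi(g_j).\tag{9}$$
The right side has average at most $1+1/M$ on every $j$-window.

*Induction over time scales.* Set $Z_0=1$ and
$$Z_j(t,\xi_{>j})=\sum_{\xi_j}\pi_j(t,\xi_j)\,F_j(t,\xi_{\ge j})\,Z_{j-1}(t,\xi_{\ge j}).$$
We claim that $Z_j(\cdot,\xi_{>j})$ has average at most $(1+5/M)^j$ on every $j$-window. For $j=1$ this follows from (9).

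For $j\ge2$, let $I$ be a $(j-1)$-window. On $I$ the function $F_j$ does not depend on time. By (6), the oscillations of the entries of $\pi_j$ on $I$ sum to at most $2|I|/\ell_j\le2/M$. Bounding each entry by its maximum on $I$ and using the induction hypothesis, we get
$$\frac1{|I|}\int_IZ_j\le\Big(1+\frac5M\Big)^{j-1}\Big(\frac1{|I|}\int_I\sum_{\xi_j}\pi_jF_j+\frac4M\Big).$$
A $j$-window is a union of such intervals, so (9) proves the claim.

*Conclusion.* We have $(1+5/M)^j\le e$. On a $j$-window, the maxima of the entries of $\bigotimes_{l>j}\pi_l$ sum to at most $(1+2/M)^G\le2$. Hence $\mathbb E_t\prod_{l\le j}F_l$ has average at most $2e$ on that window.

By (4), the maps $U_1,\dots,U_{l-1}$ contribute at most $4K_1/M^2$ to $\tau_i|\sigma_{il}|$. Jensen's inequality therefore gives
$$\exp\Big(\pm\frac{\tau_i}{4K_1}\sum_{l\le j}\sigma_{il}\Big)\le e^{G/M^2}\cdot2m\cdot\mathbb E_t\prod_{l\le j}F_l.$$
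The average of the left side is thus at most $4e^2m\le30m$. Markov's inequality and a union bound over $i$ and the sign finish the proof. ∎

### 5.3 Correction of the Rate

*Proof of Proposition 3.* Let $j(t)$ be the least $j$ for which (8) holds, and set $j(t)=G+1$ if there is none.

Suppose that $j(t)=j\le G$. Apply Lemma 1 at the frequency $1/\ell_j$, with $\zeta_s=\ell_j\dot w_s(t)$ in groups $j,\dots,G$ and $\zeta_s=0$ in the others. By (2) we may take $R^2=8$. Dividing the solution by $\ell_j$ gives $z(t)$ with
$$Bz=\sum_{l\ge j}C_l\dot w_l,\qquad(\ell_j+\tau_i)|z_i|\le4.$$
When $j(t)=G+1$, set $z(t)=0$.

Define $\Delta_j(t)=z(t)-\sum_{l\ge j}\sigma_l(t)$ when $j(t)=j$, and $\Delta_j(t)=0$ otherwise. By (7),
$$B\Delta_j=0,\qquad(\ell_j+\tau_i)|\Delta_{ij}|\le KG.$$
Let $\dot e_j=\Delta_j-e_j/\ell_j$ with $e_j(0)=0$, so that $Be_j=0$. By Lemma 3, $\Delta_j$ is nonzero on a set of measure at most $\ell_j/M^2$ in each $j$-window. Summing over windows gives
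$$\int_0^te^{-(t-t')/\ell_j}\,\mathbf 1\{\Delta_j(t')\ne0\}\,dt'\le3\ell_j/M^2.$$
Consequently $\sum_j(1+\tau_i/\ell_j)|e_{ij}|\le KG^2/M^2\le K$.

The signal $v=\bar v+\sum_je_j$ is causal, starts at zero and satisfies $Bv=Cw$. Its entries are bounded by $K\log(2m)$, and
$$\dot v=\sum_{l<j(t)}\sigma_l+z-\sum_je_j/\ell_j.$$
The minimality of $j(t)$ gives $\tau_i|\dot v_i|\le\Lambda+K$. Hence $|v_i+\tau_i\dot v_i|\le K\log(mM)$. ∎

## 6 Lost Actuators with Arbitrary Lags

We can now drop the assumptions of Section 5.

**Theorem 1.** *There is an absolute constant $K_2$ such that every system (1) satisfies*
$$\eta\le\kappa_F\le\kappa\le K_2\,\eta\,\min\{J,\ \log(2J)\log(2mJ)\}.$$
*In particular, $\eta\le\kappa\le K\eta\log^2N$ for all choices of the lags.*

*Proof.* By Propositions 1 and 2, only the logarithmic bound remains. We may assume $0<\eta<\infty$. We split the undesirable input into $O(\log 2J)$ families, to each of which Proposition 3 applies.

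Let $\ell_1<\dots<\ell_J$ be the left endpoints of the occupied octaves, and put $\ell_0=0$. Choose a power of two $M$ with $5J\le M<10J$, and set $\nu=2\log_2M$.

*Pieces.* Suppose that $\theta_s\in[\ell_j,2\ell_j)$. Removing the lowest nonzero binary digit repeatedly gives integers $j=j_0>j_1>\dots>j_H=0$. Then
$$w_s=P_{\ell_j}w_s+\sum_{h<H}\big(P_{\ell_{j_{h+1}}}-P_{\ell_{j_h}}\big)w_s.$$
The first piece has *type* $(j,j)$, and the others have types $(j_{h+1},j_h)$. All pieces depend causally on $w_s$.

For $\ell>0$, (2) gives
$$|w_s-P_\ell w_s|\le\frac{2\ell}{\theta_s},\qquad|(P_\ell w_s)'|\le\frac2{\theta_s},\qquad|(P_\ell w_s)''|\le\frac4{\theta_s\ell}.$$
A piece $y$ of type $(\alpha,\beta)$ therefore satisfies $|y|\le4\ell_\beta/\theta_s$ and $|\dot y|\le4/\theta_s$. If $\alpha\ge1$, it also satisfies $|\ddot y|\le8/(\the_s\ell_\alpha)$ with $\the_s=\theta_s$.

We regard this piece as produced by a virtual lost actuator with column $(8\ell_\beta/\theta_s)c_s$, lag $\ell_\beta$ and command
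$$a=\frac{\theta_s}{8\ell_\beta}(y+\ell_\beta\dot y).$$
This command satisfies
$$|a|\le1,\qquad|\dot a|\le2/\ell_\alpha\quad\text{if }\alpha\ge1.\tag{10}$$
Since $\ell_\beta\le\theta_s$, every frequency satisfies
$$\frac{(\ell_\beta/\theta_s)^2}{1+\ell_\beta^2\omega^2}\le\frac1{1+\theta_s^2\omega^2}.$$
A family of virtual actuators containing at most one piece of each $w_s$ thus has multisine index at most $8\eta$.

*Families.* Sort the types $(j,j)$ into $\nu$ families according to $j$ modulo $\nu$. Every other type has the form $(2h\,2^q,(2h+1)2^q)$ with $0\le q\le\log_2J$. For each $q$, sort these types according to $h$ modulo $\lceil\nu/2^q\rceil$. This gives at most $3\nu+\log_2J+1$ families, each containing at most one piece of each $w_s$.

Consecutive types $(\alpha,\beta)$ and $(\alpha',\beta')$ in a family satisfy $\alpha'\ge\beta+\nu$. Hence
$$\ell_{\beta'}\ge\ell_{\alpha'}\ge M^2\ell_\beta.\tag{11}$$
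The types of a family therefore form $G\le J$ groups whose lags are separated as in Section 5.

*Sampling.* In each group $j\ge2$ of a family, freeze the commands at the start of each $(j-1)$-window. Then round the commands of all groups toward zero to multiples of $1/M$. These operations are causal and produce sampled commands. By (10) and (11), the error is at most $3/M$.

After rescaling the columns, Proposition 3 cancels the effect of the sampled commands at cost $K\eta\log(mM)$. Proposition 2 cancels the effect of the errors at cost $\sqrt{17}\,G\cdot8\eta\cdot3/M\le K\eta$. Adding these solutions over all families proves the theorem. ∎

## 7 Resilience and Quantitative Resilience

We now relate the cancellation cost to the mission of Definition 1.

**Proposition 4.** *A resilient system has $\kappa\le1$. Conversely, if $\kappa<1$, then the system is resilient and*
$$\Big(\frac{1-\kappa}{1+\kappa}\Big)^{1/k}\le r_{k,q}\le\Big(\frac{1-\mu(0)}{1+\mu(0)}\Big)^{1/k}.$$

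*Proof.* Suppose that a causal map $S_0$ holds some target from time $T$ on. Given $w\in W$, let $w^T$ be $w$ delayed by $T$. The signal $(S_0(-w^T)-S_0(w^T))/2$ belongs to $V$ and vanishes on $[0,T]$. Its image under $B$ is $Cw^T$. Shifting it back by $T$ proves $\kappa\le1$.

Now let $S$ be as in Definition 2, with $\kappa<\lambda<1$, and set $\rho=(1-\lambda)/(1+\lambda)$. Let $(v^0,w^0)$ be nominal signals with trajectory $x^0$. Put $\tilde v(t)=\rho v^0(\rho^{1/k}t)$ and $\tilde w(t)=\rho w^0(\rho^{1/k}t)$. By (2), these lie in $\rho V$ and $\rho W$. The causal response
$$v=\tilde v-(1+\rho)\,S\Big(\frac{w-\tilde w}{1+\rho}\Big)$$
lies in $(\rho+\lambda(1+\rho))V=V$. It produces $x(t)=x^0(\rho^{1/k}t)$ for every $w$. Letting $\lambda$ decrease to $\kappa$ gives the lower bound.

For the upper bound, choose $y\ne0$ attaining $\mu(0)$, and let $h=\sum_i|\langle b_i,y\rangle|>0$. Let $d_0\in[B\ C][-1,1]^N$ satisfy $\langle d_0,y\rangle=(1+\mu(0))h$.

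Among polynomials with the same leading term as $(1-t)^{k-1}/(k-1)!$, let $q$ minimize $I=\int_0^1|q|$. Then $\operatorname{sign}q$ is orthogonal to all polynomials of lower degree. A scalar input $f$ that takes the $k$-th order integrator from rest to rest on $[0,T]$ produces the displacement
$$T^{k-1}\int_0^Tq(t/T)f(t)\,dt.$$

Extend $\operatorname{sign}q$ by zero outside $[0,1]$ and take its moving average over a length $\varepsilon\in(0,1)$. Multiply by $1-\varepsilon$ and stretch time by $T$. For large $T$, every actuator can follow this signal. Thus $d=(1-\varepsilon)IT^kd_0$ satisfies $T_N^*(d)\le(1+\varepsilon)T$.

Suppose that the malfunctioning system holds $d$ from time $T'$ on. Use the commands $a_s(t)=-\operatorname{sign}(q(t/T')\langle c_s,y\rangle)$. They switch at most $k-1$ times, so $\int_0^{T'}|w_s-a_s|=O(1)$. Therefore
$$(1-\varepsilon)IT^k(1+\mu(0))h\le IT'^k(1-\mu(0))h+O(T'^{k-1}).$$
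Let $T\to\infty$ and then $\varepsilon\to0$. ∎

The controller in this proof reproduces any nominal trajectory at a slower pace. The lower bound therefore also holds for the reach times of [1], which do not require holding the target.

Combining Propositions 1, 2 and 4 with Theorem 1 gives the resilience test.

**Theorem 2.** *For system (1), let $\lambda=K_2\,\eta\min\{J,\log(2J)\log(2mJ)\}$.*

1. *If $\eta>1$, some undesirable input prevents every controller, even one that knows it in advance, from eventually holding any target.*
2. *If $\lambda<1$, the system is resilient and $r_{k,q}\ge\big(\frac{1-\lambda}{1+\lambda}\big)^{1/k}$.*
3. *If $\tau_i\le\theta_s$ for all $i$ and $s$, and $\mu(0)<1$, then $r_{k,q}=\big(\frac{1-\mu(0)}{1+\mu(0)}\big)^{1/k}$.*

The value in the last statement does not depend on the lags. For $p=1$ it agrees with the formula of [1] for instantaneous actuators with symmetric ranges.

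## 8 Examples

### 8.1 An Octocopter with One Fast Propeller

Up to a scaling of the rows, the rotational dynamics of the octocopter in [1] have the matrix
$$\begin{bmatrix}-1&0&1&0&0&0&b&-b\\0&1&0&-1&b&-b&0&0\\-1&1&-1&1&0&0&0&0\end{bmatrix},\qquad b=0.64.$$
We give the eight propellers equal ranges. Since the rows sum to zero, centering the inputs at half thrust gives a system of the form (1).

Suppose that the first propeller is lost. Its column is the combination of the other seven with coefficients $(-1,\,b-1,\,-1,\,0,\,0,\,-1,\,1)/(1+b)$. Testing with $y=(1,0,1)$ shows that this combination is optimal, so $\mu(0)=1/(1+b)$.

Let the lost propeller have lag $\theta$ and the others lag $\tau\ge\theta$. The supremum of $|w+\tau\dot w|$ over all signals and times is $2\tau/\theta-1$. The same combination and the same test vector then give
$$\kappa=\frac{2\tau/\theta-1}{1+b}.$$
The attitude can be held when $\tau/\theta<1.32$, and cannot when $\tau/\theta>1.32$, however small both lags are.

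### 8.2 One Frequency at a Time Is Not Enough

**Proposition 5.** *For every power of two $n\ge2$, there is a system with $N=3n$, $\mu^*\le1$ and $\eta\ge\sqrt{n/8}$.*

*Proof.* Let $\ell_j=n^j$, let $\mathbf e_j$ be the standard basis vectors, and let $h_1,\dots,h_n$ be the columns of a Hadamard matrix. Lost actuator $j$ has column $\mathbf e_j$ and lag $\ell_j$. The remaining actuators have columns $h_i/n$ with lag $\ell_1$, and columns $\mathbf e_j$ with lag $\ell_{j+1}$.

At any frequency, the gains $\gamma_j=(1+\ell_j^2\omega^2)^{-1/2}$ are nonincreasing in $j$. Hence
$$\sum_j\gamma_j|y_j|-\sum_j\gamma_{j+1}|y_j|\le\gamma_1\|y\|_\infty\le\frac{\gamma_1}n\sum_i|\langle h_i,y\rangle|,$$
which gives $\mu^*\le1$.

Now test (3) with the vectors $\mathbf e_j$ at the frequencies $1/\ell_j$. The sum on the left is $n/\sqrt2$, and the sum on the right is at most $\sqrt n+1$. ∎

### 8.3 The Value of Foresight

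Theorem 1 bounds $\kappa/\kappa_F$ by $K\min\{J,\log^2N\}$. The next result shows that the order $J$ is optimal as a function of $J$ alone, and that a dependence on $N$ cannot be avoided.

**Theorem 3.** *For every $J\ge2$, there is a system whose lost actuators occupy $J$ octaves and for which*
$$N\le J^{KJ},\qquad\kappa_F\le20,\qquad\kappa\ge J/4.$$
*Along this sequence, $\kappa/\kappa_F$ and $\kappa/\eta$ are at least a constant multiple of $\log N/\log\log N$.*

*Proof.* Take a power of two $\Gamma\in[8J,16J)$ and put $\ell_j=\Gamma^j$. Consider a tree with its root at level $J$, its leaves at level $1$, and $\Gamma^4$ children per internal node. The coordinates of $\mathbb R^n$ are the leaves, and we identify each node with its set of leaves. Let $A_j$ be the operator that averages over each node of level $j$.

The remaining actuators are the columns of the identity $I_n$, with lag $\ell_1$ and output $v_1$, and for $j\ge2$ the columns of $I_n-A_j$, with lag $\ell_j$ and output $v_j$.

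If level $j$ has $n_j$ nodes, we add $n_j$ lost actuators with lag $\ell_j$ and output $w_j$. Their effect $C_jw_j$ is constant on each node $\alpha$ of that level, with value
$$f_\alpha=(H_jw_j)_\alpha/n_j,$$
where $H_j$ is a Hadamard matrix. On level $j$ we thus have $\sum_\alpha f_\alpha^2\le1$ and $|\dot f_\alpha|\le2/\ell_j$.

The number of actuators is at most $(J+2)\Gamma^{4(J-1)}$. The cancellation equation is
$$v_1+\sum_{j\ge2}(I_n-A_j)v_j=\sum_jC_jw_j.\tag{12}$$

*With foresight.* Call a node *active* when $|f_\alpha|>1/J$. Take an interval of length at most $2\ell_j$ and sample it with mesh $\ell_{j-q}/(4J)$. A node of level $j-q$ that is active in this interval has $|f_\alpha|>1/(2J)$ at some sample. Each sample has at most $4J^2$ such nodes. Hence at most $36J^3\Gamma^q$ nodes of that level are active during the interval.

Within a node of level $j$, the proper descendants that are active at some time in the interval therefore cover a fraction at most
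$$\sum_{q\ge1}36J^3\Gamma^{-3q}<\tfrac12$$
of the leaves.

Let $(\chi_h)$ be the partition of unity by hat functions on the grid $\ell_j\mathbb Z$. For a node $\alpha$ of level $j$, let $L_{\alpha,h}\subseteq\alpha$ consist of the leaves lying in no proper descendant that is active at some time in the support of $\chi_h$. Define
$$y_j(t)=\sum_h\chi_h(t)\sum_\alpha f_\alpha(t)\,\frac{|\alpha|}{|L_{\alpha,h}|}\,\mathbf 1_{L_{\alpha,h}}.$$
Then $y_j(0)=0$, $A_jy_j=C_jw_j$, $\|y_j\|_\infty\le2$ and $\ell_j\|\dot y_j\|_\infty\le8$. Equation (12) holds with $v_1=\sum_jy_j$ and $v_j=-y_j$ for $j\ge2$.

Among the active nodes containing a given leaf, only the lowest can contribute to $v_1$ at that leaf. Each inactive node contributes at most $2/J$. Thus $\|v_1\|_\infty\le4$ and $\ell_1\|\dot v_1\|_\infty\le16$, so $\kappa_F\le20$.

*Without foresight.* Consider a causal solution of (12) in $\lambda V$, and put $q_l=(I_n-A_l)v_l$. By (2), $\|\dot q_l\|_\infty\le4\lambda/\ell_l$.

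The adversary descends from the root $\alpha_J$ in stages $j=J,\dots,1$, where stage $j$ lasts $\ell_j$. Group $j$ has zero command until its stage begins. From then on its command is the row of $H_j$ indexed by the current node $\alpha_j$. Hence $f_{\alpha_j}\ge1/2$ from the end of that stage on.

Let $Q_j(t)$ be the average of $\sum_{l>j}q_l(t)$ over $\alpha_j$, so that $Q_J=0$. During stage $j$, this average grows by at most $8\lambda/\Gamma\le\lambda/J$. For $j\ge2$, the vector $q_j$ has zero average on $\alpha_j$. At the end of the stage, the adversary can therefore choose a child $\alpha_{j-1}$ with $Q_{j-1}\le Q_j$. By causality, this choice does not change the response already observed.

At the final time $Q_1\le\lambda$. Evaluating (12) at the leaf $\alpha_1$ gives $\lambda\ge J/2-\lambda$, so $\kappa\ge J/4$. ∎

## 9 Conclusion and Future Work

For generalized integrators with symmetric ranges and first-order lags, the multisine index determines the cost of cancelling any set of lost actuators up to a factor $O(\log^2N)$. Allowing the controller to know the undesirable input in advance changes this cost by at most the same factor, and by an unbounded factor on some systems.

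Three questions remain. The worst value of $\kappa/\kappa_F$ lies between the orders $\log N/\log\log N$ and $\log^2N$, and we have not closed this gap. The controller of Theorem 1 comes from a minimax argument and may have exponentially many states, so an efficient version with small constants is needed for applications. Finally, we have not treated nonsymmetric ranges or actuators of higher order.
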